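\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\diff}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\btheta}{\boldsymbol\theta}
\newcommand{\bavg}{\overline{\boldsymbol\theta}}
\newcommand{\avg}{\overline\theta}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bM}{\boldsymbol M}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bD}{\boldsymbol D}
\newcommand{\bC}{\boldsymbol C}
\newcommand{\br}{\boldsymbol r}
\newcommand{\bk}{\boldsymbol k}
\newcommand{\bg}{\boldsymbol g}
\newcommand{\bmean}{\boldsymbol m}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bzero}{\mathbf 0}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of Incremental Learning\\ in Diagonal Linear Networks}
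\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diagonal linear network (DLN) trained from a small initialization activates its coordinates successively. For anti-correlated features, \citet{berthier2023} determined the plateaus of the trajectory and the times of the jumps, and showed that the running average follows a sparse regularization path. We give a short proof of this theorem in its full form. One inequality, obtained from strong convexity and $\log x\leq x$, bounds the distance between the running average and the regularization path. The other statements follow because the trajectory is nondecreasing. The proof is self-contained and uses only elementary calculus and linear algebra. A small refinement gives the optimal rate of convergence of the average.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The training loss of a neural network often decreases in stages, with long plateaus separated by quick drops. This behavior, called \emph{incremental learning}, suggests that the training time controls the complexity of the learned model.

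\emph{Diagonal linear networks} (DLNs) are among the few models where this can be established. They are linear regressions whose coefficients are written as $\theta_i=u_i^2/4$ and trained through the variables $u_i$. For anti-correlated features, \citet[Theorem 1]{berthier2023} described their whole trajectory in the limit of small initialization. His proof extracts a limit by compactness, identifies it through the theory of linear complementarity problems, and then locates the plateaus with a Lyapunov function. Later works reach more general settings, using an arc-length reparametrization \citep{pesme2023} or the convergence theory of subgradient flows \citep{berthier2026}.

In this paper, we show that the theorem requires none of these tools. At each time, the running average of the trajectory can be compared directly with the minimizer of a regularized loss. The gradient of that loss at the average is known exactly, and strong convexity turns this into a bound on the distance between the two. The regularization path is then nondecreasing, as a limit of nondecreasing functions. The plateaus follow by trapping the trajectory between its averages over an earlier and a later time interval.

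We keep the assumptions and all the conclusions of the original theorem. The argument is also quantitative, and shows that the jumps last a time that is bounded independently of the initialization scale.

Section~\ref{sec:main} states the results and Section~\ref{sec:related} compares our argument with earlier ones. The proof of the theorem consists of Section~\ref{sec:proof} and two brief appendices. Section~\ref{sec:rates} proves the rates and can be skipped.

\bigskip\noindent
\emph{Notations.} Vectors and matrices are in bold. Inequalities between vectors, monotonicity of vector-valued functions and the absolute value $|\bv|$ are meant coordinate by coordinate. For $I\subset\{1,\dots,d\}$, we write $\bv_I$ and $\bM_{II}$ for the restrictions to the indices in $I$. The inner product $\langle\cdot,\cdot\rangle$ and the norm $\Vert\cdot\Vert$ are Euclidean.

\section{Main Results}
\label{sec:main}

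We recall the dynamics (Section~\ref{sec:setting}) and the assumptions (Section~\ref{sec:assumptions}) before stating the theorem (Section~\ref{sec:statement}).

\subsection{Setting}
\label{sec:setting}

Given $\bX\in\R^{n\times d}$ and $\by\in\R^n$, set $\bM=\bX^\top\bX$, $\br=\bX^\top\by$ and
\begin{equation*}
f(\btheta)=\frac12\Vert\by-\bX\btheta\Vert^2=\frac12\Vert\by\Vert^2-\langle\br,\btheta\rangle+\frac12\langle\btheta,\bM\btheta\rangle\,.
\end{equation*}
If $\theta_i=u_i^2/4$ and the $u_i$ follow the gradient flow of $f$, then
\begin{equation}
\label{eq:flow}
\frac{\diff\theta_i}{\diff t}=\theta_i\,(\br-\bM\btheta)_i\,,\qquad i=1,\dots,d\,.
\end{equation}
Fix $\bC>\bzero$ and $\bk>\bzero$ in $\R^d$. For $\varepsilon\in(0,1)$, let $\btheta^{(\varepsilon)}$ solve \eqref{eq:flow} with $\theta^{(\varepsilon)}_i(0)=C_i\varepsilon^{k_i}$. The relevant time scale and the running average are
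\begin{equation*}
L=\log\frac1\varepsilon\,,\qquad\qquad \bavg^{(\varepsilon)}(t)=\frac1t\int_0^t\btheta^{(\varepsilon)}(u)\,\diff u\,.
\end{equation*}

\subsection{Assumptions}
\label{sec:assumptions}

Throughout the paper, we work under the two assumptions of \citet{berthier2023}.
\begin{enumerate}[font=\bfseries,label=(A\arabic*)]
\item\label{A1} Each feature is positively correlated with the output: $\br>\bzero$.
\item\label{A2} Distinct features are anti-correlated: $M_{ij}\leq0$ for $i\neq j$.
\end{enumerate}
They have two consequences, observed in that paper and reproved here.

\begin{proposition}
\label{prop:pd}
The smallest eigenvalue $\lambda$ of $\bM$ is positive.
\end{proposition}

The proof is in Appendix~\ref{app:algebra}. Set $B=\Vert\br\Vert/\lambda$. For every $\bv\in\R^d$,
\begin{equation}
\label{eq:ball}
\langle\bv,\br-\bM\bv\rangle\geq0\quad\Longrightarrow\quad\lambda\Vert\bv\Vert^2\leq\langle\br,\bv\rangle\quad\Longrightarrow\quad\Vert\bv\Vert\leq B\,.
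\end{equation}

\begin{lem}
\label{lem:monotone}
There is $\varepsilon_0\in(0,1)$ such that, for $\varepsilon\leq\varepsilon_0$, the solution $\btheta^{(\varepsilon)}$ is defined on $\R_{\geq0}$, positive, nondecreasing, and of norm at most $B$.
\end{lem}

The proof is in Appendix~\ref{app:monotone}.

\subsection{Statement of the Results}
\label{sec:statement}

The plateaus are located at the following points. For $I\subset\{1,\dots,d\}$, let $\btheta_*^{(I)}$ be the vector that vanishes outside $I$ and satisfies $\bM_{II}(\btheta_*^{(I)})_I=\br_I$. It is well defined by Proposition~\ref{prop:pd}.

\begin{proposition}
\label{prop:fixed}
The vector $\btheta_*^{(I)}$ is the only non-negative fixed point of \eqref{eq:flow} with support $I$.
\end{proposition}

The proof is also in Appendix~\ref{app:algebra}. Next, for $s>0$, the regularized loss
\begin{equation*}
F_s(\btheta)=f(\btheta)+\frac1s\langle\bk,\btheta\rangle
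\end{equation*}
is strongly convex. It thus has a unique minimizer $\bmu(s)$ on $\{\btheta\geq\bzero\}$. We write $I(s)=\{i\mid\mu_i(s)>0\}$ for its support.

\begin{thm}[\citealp{berthier2023}]
\label{thm:main}
Under \ref{A1}--\ref{A2}, the following hold.
\begin{enumerate}[label=(\arabic*)]
\item\label{it:1} The path $s\mapsto\bmu(s)$ is nondecreasing, and so is $s\mapsto I(s)$ for the inclusion.
\item\label{it:2} Let $s_1,\dots,s_q$ be the discontinuities of $s\mapsto I(s)$. Uniformly for $s$ in compact subsets of $\R_{>0}\setminus\{s_1,\dots,s_q\}$,
\begin{equation*}
\btheta^{(\varepsilon)}\Big(s\log\frac1\varepsilon\Big)\xrightarrow[\varepsilon\to0]{}\btheta_*^{(I(s))}\,.
\end{equation*}
\item\label{it:3} Uniformly for $s$ in compact subsets of $\R_{>0}$,
\begin{equation*}
\bavg^{(\varepsilon)}\Big(s\log\frac1\varepsilon\Big)\xrightarrow[\varepsilon\to0]{}\bmu(s)\,.
\end{equation*}
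\end{enumerate}
\end{thm}

We prove this theorem in Section~\ref{sec:proof}. Sharpening one step of the proof gives the following complement.

\begin{proposition}[rates]
\label{prop:rates}
Let $\delta(s)$ be the distance from $s$ to $\{0,s_1,\dots,s_q\}$. There is a constant $K=K(\bM,\br,\bC)$ such that, for all $\varepsilon\leq\varepsilon_0$, $s>0$ and $i\in\{1,\dots,d\}$,
\begin{equation*}
\big\Vert\bavg^{(\varepsilon)}(sL)-\bmu(s)\big\Vert\leq\frac{K}{sL}\,,\qquad\qquad
\delta(s)\,\big|\theta_i^{(\varepsilon)}(sL)-\theta_{*,i}^{(I(s))}\big|\leq\frac{2K}{L}\,.
\end{equation*}
\end{proposition}

This is proved in Section~\ref{sec:rates}. By the second bound, the iterate is $\eta$-close to its plateau in each coordinate as soon as $t$ is at distance $2K/\eta$ or more from $0,s_1L,\dots,s_qL$. The first bound has the optimal order. Indeed, when $n=d=1$ and $X=y=C=k=1$, we have $\int_0^t\theta^{(\varepsilon)}=\log(1+\varepsilon(e^t-1))$ and $\mu(1)=0$, so the error at $s=1$ equals $\log(2-\varepsilon)/L$.

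\section{Related Work}
\label{sec:related}

\noindent
\emph{The original proof.} \citet{berthier2023} obtains point~\ref{it:3} by applying the Arzel\`a--Ascoli theorem to the rescaled logarithm and the integral of the trajectory. He then checks that every subsequential limit solves a linear complementarity problem (LCP) with a unique solution. Point~\ref{it:1} is derived from the antitonicity theorem for LCPs \citep{cottle2009}. Point~\ref{it:2} requires a separate estimate on a Lyapunov function inspired by \citet{goh1979}. The preliminary results rest on the theorems of Nagumo and Perron--Frobenius, and on the theory of $K$-matrices.

We borrow from that proof the monotonicity of the trajectory, the integration of $\log\theta_i$, the comparison $\avg_i\leq\theta_i$, and the use of monotonicity to pass from integral to uniform bounds. The simplification comes from the fixed-time inequality \eqref{eq:key} below, which replaces the compactness argument and the LCP, and from deducing both \ref{it:1} and \ref{it:2} from \ref{it:3}. None of the auxiliary theorems above is then needed.

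\medskip\noindent
\emph{Later analyses of DLNs.} \citet{pesme2023} treat the parametrization $\theta_i=u_iv_i$ for data in general position, and follow the jumps through an arc-length reparametrization. \citet{zhao2026} extend their description to deeper networks.

Closer to us, \citet{berthier2025} shows for $\bk=(1,\dots,1)$ that the running average asymptotically minimizes the lasso objective when $s\mapsto s\bmu(s)$ is monotone. He does so by relating a parametric LCP to an LCP with derivatives. This gives a version of point~\ref{it:3} beyond \ref{A2}, but the monotonicity of the path is an input, and the statement does not cover point~\ref{it:2}.

\citet{berthier2026} rewrite general mirror flows as subgradient flows and apply the convergence theory of Br\'ezis and Attouch. For invertible $\bM$, they obtain uniform convergence of the dual variable and convergence of the iterate in a weighted $L^2$ space. To reach Theorem~\ref{thm:main} from there, one must still identify the limit in terms of $\bmu$ and upgrade the convergence to a locally uniform one. All these works cover situations where coordinates can deactivate, which our argument does not.

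\medskip\noindent
\emph{Classical ingredients.} The system \eqref{eq:flow} is of Lotka--Volterra type, and computing time averages by integrating logarithms goes back to Volterra; see \citet{hofbauer1998}. Lemma~\ref{lem:monotone} is an instance of a standard property of cooperative systems \citep{smith1995}. The first step of \eqref{eq:key} is the usual stability estimate for a strongly convex problem. Our derivation of \ref{it:2} is the argument showing that derivatives of convergent convex functions converge \citep{rockafellar1970}. The comparison of $\bv$ with $|\bv|$ in Appendix~\ref{app:algebra} is familiar from the study of Dirichlet forms. We write all of these steps out, so the proof does not depend on these references.

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

We take $\varepsilon\leq\varepsilon_0$ and drop the superscript $(\varepsilon)$. Varying one coordinate of the minimizer $\bmu=\bmu(s)$ at a time shows that
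\begin{equation}
\label{eq:opt}
\nabla F_s(\bmu)=\bM\bmu-\br+\frac{\bk}{s}\geq\bzero\,,\qquad\text{with equality in the coordinates of }I(s)\,.
\end{equation}
In particular, $\langle\bmu,\br-\bM\bmu\rangle=\langle\bk,\bmu\rangle/s\geq0$, so $\Vert\bmu\Vert\leq B$ by \eqref{eq:ball}.

\medskip\noindent
\emph{Point \ref{it:3}.} Fix $s>0$, let $t=sL$, and write $\btheta=\btheta(t)$, $\bavg=\bavg(t)$. Dividing \eqref{eq:flow} by $\theta_i$ and integrating over $[0,t]$ gives $\log(\theta_i/C_i)+k_iL=t(\br-\bM\bavg)_i$. Equivalently,
\begin{equation*}
\big(\nabla F_s(\bavg)\big)_i=\frac1t\log\frac{C_i}{\theta_i}\,.
\end{equation*}
By \eqref{eq:opt}, $\langle\nabla F_s(\bmu),\bavg-\bmu\rangle=\langle\nabla F_s(\bmu),\bavg\rangle\geq0$. Hence
\begin{equation}
\label{eq:key}
\lambda\Vert\bavg-\bmu\Vert^2\leq\big\langle\nabla F_s(\bavg)-\nabla F_s(\bmu),\bavg-\bmu\big\rangle\leq\frac1t\sum_{i=1}^d(\avg_i-\mu_i)\log\frac{C_i}{\theta_i}\,.
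\end{equation}
Lemma~\ref{lem:monotone} gives $0<\avg_i\leq\theta_i\leq B$. As $\log x\leq x$, each term of the sum satisfies
\begin{equation*}
\avg_i\log\frac{C_i}{\theta_i}+\mu_i\log\frac{\theta_i}{C_i}\leq\avg_i\frac{C_i}{\theta_i}+\mu_i\frac{\theta_i}{C_i}\leq C_i+\frac{B^2}{C_i}\,.
\end{equation*}
Therefore
\begin{equation*}
\Vert\bavg(sL)-\bmu(s)\Vert^2\leq\frac{1}{\lambda sL}\sum_{i=1}^d\Big(C_i+\frac{B^2}{C_i}\Big)\,,
\end{equation*}
which tends to $0$ as $\varepsilon\to0$, uniformly for $s$ bounded away from $0$.

\medskip\noindent
\emph{Point \ref{it:1}.} By Lemma~\ref{lem:monotone}, $\bavg(sL)=\int_0^1\btheta(usL)\,\diff u$ is nondecreasing in $s$. The same holds for its limit $\bmu(s)$, and thus for the support $I(s)$. In particular, $I(s)$ has at most $d$ discontinuities.

\medskip\noindent
\emph{Point \ref{it:2}.} Let $J$ be one of the open intervals that make up $\R_{>0}\setminus\{s_1,\dots,s_q\}$, and let $I$ be the value of $I(s)$ on $J$. For $s\in J$, the vector $s\bmu(s)$ vanishes outside $I$ and satisfies $\bM_{II}(s\bmu(s))_I=s\br_I-\bk_I$ by \eqref{eq:opt}. It is thus affine in $s$, with slope $\btheta_*^{(I)}$. For $a<b$ in $J$, point~\ref{it:3} then gives
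\begin{equation}
\label{eq:window}
\bmean(a,b):=\frac{1}{b-a}\int_a^b\btheta(uL)\,\diff u=\frac{b\,\bavg(bL)-a\,\bavg(aL)}{b-a}\xrightarrow[\varepsilon\to0]{}\frac{b\bmu(b)-a\bmu(a)}{b-a}=\btheta_*^{(I)}\,.
\end{equation}
Given $[b,c]\subset J$, choose $a<b$ and $e>c$ in $J$. As the trajectory is nondecreasing,
\begin{equation}
\label{eq:squeeze}
\bmean(a,b)\leq\btheta(sL)\leq\bmean(c,e)\qquad\text{for all }s\in[b,c]\,.
\end{equation}
Both bounds tend to $\btheta_*^{(I)}$, so the convergence is uniform on $[b,c]$. Finitely many such segments cover any compact subset of $\R_{>0}\setminus\{s_1,\dots,s_q\}$. \qed

\section{Proof of Proposition \ref{prop:rates}}
\label{sec:rates}

We keep the notation of \eqref{eq:key} and set $\bD(s)=t(\bavg-\bmu)$. For $u\leq t$, Assumption~\ref{A2} and Lemma~\ref{lem:monotone} give $(\br-\bM\btheta(u))_i\geq r_i-M_{ii}\theta_i(t)$. Integrating \eqref{eq:flow} over $[0,t]$, we obtain
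\begin{equation*}
\theta_i\geq t\avg_i\,(r_i-M_{ii}\theta_i)\,,\qquad\text{that is,}\qquad\frac{1}{\theta_i}\leq\frac1{r_i}\Big(M_{ii}+\frac1{t\avg_i}\Big)\,.
\end{equation*}
Since $D_i\leq t\avg_i$ and $\log x\leq x$, it follows that
\begin{equation*}
D_i\log\frac{C_i}{\theta_i}\leq
\begin{cases}
C_i(M_{ii}D_i+1)/r_i&\text{if }D_i>0\,,\\
B|D_i|/C_i&\text{if }D_i\leq0\,.
\end{cases}
\end{equation*}
Multiplying \eqref{eq:key} by $t^2$ now yields $\lambda\Vert\bD\Vert^2\leq A(1+\Vert\bD\Vert)$ for some $A=A(\bM,\br,\bC)$. Thus $\Vert\bD\Vert\leq K:=1+A/\lambda$, which is the first bound.

For the second, we may assume $\delta(s)>0$. Let $J$ be the interval containing $s$. By the equalities in \eqref{eq:window}, for $a<b$ in $J$,
\begin{equation*}
\big\Vert\bmean(a,b)-\btheta_*^{(I(s))}\big\Vert=\frac{\Vert\bD(b)-\bD(a)\Vert}{(b-a)L}\leq\frac{2K}{(b-a)L}\,.
\end{equation*}
Apply \eqref{eq:squeeze} with $b=c=s$, $a=s-h$ and $e=s+h$, and let $h$ increase to $\delta(s)$. \qed

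\section{Conclusion}

For anti-correlated features, the description of incremental learning in DLNs reduces to two facts: the trajectory is nondecreasing, and its average nearly minimizes a strongly convex function. Inequality \eqref{eq:key} holds for any positive definite $\bM$. Monotonicity is what allows us to bound its right-hand side and to recover the iterate from its averages. It would be interesting to find an equally elementary argument when coordinates can deactivate.

\appendix

\section{Proof of Propositions \ref{prop:pd} and \ref{prop:fixed}}
\label{app:algebra}

By \ref{A2}, every $\bv\in\R^d$ satisfies
\begin{equation}
\label{eq:abs}
\big\Vert\bX|\bv|\big\Vert^2=\sum_{i,j}M_{ij}|v_i||v_j|\leq\sum_{i,j}M_{ij}v_iv_j=\Vert\bX\bv\Vert^2\,.
\end{equation}
If $\bX\bv=\bzero$, then $\bX|\bv|=\bzero$, so $\langle\br,|\bv|\rangle=\langle\by,\bX|\bv|\rangle=0$ and $\bv=\bzero$ by \ref{A1}. This proves Proposition~\ref{prop:pd}.

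A vector $\btheta$ with support $I$ is a fixed point of \eqref{eq:flow} if and only if $\bM_{II}\btheta_I=\br_I$. It remains to check that $\bv=\btheta_*^{(I)}$ is positive on $I$. This vector is the unique minimizer of $f$ among those vanishing outside $I$, and $f(|\bv|)\leq f(\bv)$ by \eqref{eq:abs} and \ref{A1}. Hence $\bv=|\bv|\geq\bzero$. For $i\in I$, \ref{A2} then gives $M_{ii}v_i\geq(\bM\bv)_i=r_i>0$. This proves Proposition~\ref{prop:fixed}. \qed

\section{Proof of Lemma \ref{lem:monotone}}
\label{app:monotone}

Let $\bg=\br-\bM\btheta$. By \ref{A1}, there is $\varepsilon_0\in(0,1)$ such that $\bg(0)>\bzero$ for all $\varepsilon\leq\varepsilon_0$. On the maximal interval of existence, $\theta_i(t)=\theta_i(0)\exp\int_0^tg_i>0$. Suppose that $T$ is the first time at which some coordinate $g_i$ vanishes. On $[0,T]$ we have $\bg\geq\bzero$, so \ref{A2} gives
\begin{equation*}
\frac{\diff g_i}{\diff t}=-\sum_jM_{ij}\theta_jg_j\geq-M_{ii}\theta_ig_i\,,\qquad\text{hence}\qquad g_i(T)\geq g_i(0)\exp\Big(-M_{ii}\int_0^T\theta_i\Big)>0\,.
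\end{equation*}
This is a contradiction. Thus $\bg$ stays positive and $\btheta$ is nondecreasing. Finally, $\langle\btheta,\bg\rangle\geq0$, so $\Vert\btheta\Vert\leq B$ by \eqref{eq:ball}, and the solution exists for all $t\geq0$. \qed

\end{document}
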